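# Early Stopping in Kernel Gradient Descent: A Proof from One Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the early stopping theorem of Yao, Rosasco and Caponnetto for least square gradient descent in a reproducing kernel Hilbert space. The assumptions are theirs: a bounded kernel, bounded outputs, and a source condition of order $r>0$ ($r>1/2$ for the bound in the kernel norm). So are the step sizes, stopping rules, rates and constants. The proof uses the fact that the variance of a sampled gradient is controlled by the risk, which gradient descent never increases. Both parts of the theorem then follow from one application of Bernstein's inequality to a random vector. No concentration of random operators is needed, and the sample error is estimated in one norm only.

## 1. Introduction

Gradient descent on the empirical square loss can overfit, and stopping it early is a way to regularize it. [Yao, Rosasco, and Caponnetto 2007], cited below as [YRC], made this quantitative in a reproducing kernel Hilbert space (RKHS). For a bounded kernel, bounded outputs, $m$ examples and a regression function of regularity $r>0$, they obtained an $L^2$ error of order $m^{-r/(2r+2)}$ with high probability. For $r>1/2$ they also obtained an RKHS error of order $m^{-(r-1/2)/(2r+4)}$. The purpose of this paper is to prove their theorem more simply.

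Their analysis compares the iterates computed from the sample with those computed from the true distribution. The discrepancy between the empirical and the true gradient is evaluated at the sample iterates, which depend on the data. This leads to a concentration estimate for the empirical covariance operator, a second one for the outputs, and a separate treatment of each of the two norms. Later analyses reach faster rates for large samples [Bauer, Pereverzev, and Rosasco 2007; Lin and Rosasco 2017], through finer comparisons of the empirical and the true operator.

We evaluate the discrepancy at the population iterates, as in [Rosasco and Villa 2015], but we do not split it into an operator part and an output part. Left whole, it is a centered average of independent vectors $(f(x_i)-y_i)K_{x_i}$. Their second moment is at most a constant times the risk of $f$, a fact used for Tikhonov regularization in [Smale and Zhou 2007]. Along gradient descent the risk never exceeds its value at the origin. So the variance stays bounded even when the iterates are unbounded in the RKHS. The resulting bound on the sample error holds in the RKHS norm, requires no regularity, and is already small enough for the $L^2$ statement.

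Section 2 states the theorem and deduces it from two error bounds. Section 3 compares the argument with earlier ones. Section 4 proves three elementary facts about gradient descent, and Section 5 proves the two error bounds. Appendix A includes the standard proof of the Bernstein inequality that we use.

## 2. Main Results

### 2.1. Setting and Notation

Let $X\subseteq\mathbb R^n$ be closed and let $\rho$ be a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. The sample $\mathbf z=((x_i,y_i))_{i=1}^m$ consists of independent draws from $\rho$.

Let $K$ be a continuous, symmetric, positive semi-definite kernel on $X$. Its RKHS $\mathcal H_K$ is separable, and $f(x)=\langle f,K_x\rangle_K$ for $f\in\mathcal H_K$, where $K_x=K(x,\cdot)$. The norms of $\mathcal H_K$ and $L^2_{\rho_X}$ are written $\|\cdot\|_K$ and $\|\cdot\|_\rho$. The following is in force everywhere below.

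**Boundedness Assumption.** The number $\kappa=\max\big(1,\sup_x\sqrt{K(x,x)}\big)$ is finite, and $|y|\le M$ almost surely.

We take $M>0$, since for $M=0$ the regression function and all iterates vanish. The reproducing property gives

$$\|f\|_\rho\le\sup_x|f(x)|\le\kappa\|f\|_K\qquad(f\in\mathcal H_K).\tag{1}$$

The formula $L_Kf=\int f(x)K_x\,d\rho_X(x)$ defines a bounded map from $L^2_{\rho_X}$ to $\mathcal H_K$. As an operator on $L^2_{\rho_X}$ it is compact and positive semi-definite, with norm at most $\kappa^2$. Regularity is measured by the classes

$$\Omega_{r,R}=\{L_K^rg:\ \|g\|_\rho\le R\},\qquad r,R>0.$$

### 2.2. The Two Iterations

For a probability measure $\mu$ on $X\times[-M,M]$ and $f\in\mathcal H_K$, put

$$\mathcal E_\mu(f)=\int(f(x)-y)^2\,d\mu,\qquad G_\mu(f)=\int(f(x)-y)K_x\,d\mu .$$

Thus $G_\mu$ is the gradient of $\frac12\mathcal E_\mu$. Fix $\theta\in[0,1)$ and define

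$$f_0^\mu=0,\qquad f_{k+1}^\mu=f_k^\mu-\gamma_kG_\mu(f_k^\mu),\qquad\gamma_k=\frac1{\kappa^2(k+1)^\theta}.\tag{2}$$

When $\mu$ is the empirical measure of $\mathbf z$, we write $G_{\mathbf z}$ and $f_k^{\mathbf z}$. This is the learning algorithm. When $\mu=\rho$, we write $f_k$. These are the deterministic *population iterates*.

Time enters the estimates through $\tau_t=\kappa^2\sum_{k<t}\gamma_k=\sum_{j=1}^tj^{-\theta}$. Comparing this sum with $t$ times its last term and with $\int_0^ts^{-\theta}ds$, we get

$$1\le t^{1-\theta}\le\tau_t\le\frac{t^{1-\theta}}{1-\theta}\qquad(t\ge1).\tag{3}$$

### 2.3. Stopping Rules and Error Bounds

**Main Theorem** [YRC]. *Let $f_\rho\in\Omega_{r,R}$ with $r,R>0$. Let $m\ge1$ and $\delta\in(0,1)$, and set*

$$t_1=\Big\lceil m^{\frac1{(2r+2)(1-\theta)}}\Big\rceil,\qquad t_2=\Big\lceil m^{\frac1{(2r+4)(1-\theta)}}\Big\rceil .$$

*With probability at least $1-\delta$, both of the following hold.*

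*1) We have $\|f^{\mathbf z}_{t_1}-f_\rho\|_\rho\le C\,m^{-\frac r{2r+2}}$, where*

$$C=\frac{8M}{1-\theta}\log^{1/2}\frac2\delta+R\Big(\frac{2r\kappa^2}e\Big)^r .$$

*2) If $r>1/2$, then $f_\rho\in\mathcal H_K$ and $\|f^{\mathbf z}_{t_2}-f_\rho\|_K\le D\,m^{-\frac{r-1/2}{2r+4}}$, where*

$$D=\frac{8M}{\kappa(1-\theta)^{3/2}}\log^{1/2}\frac2\delta+R\Big(\frac{2(r-1/2)\kappa^2}e\Big)^{r-1/2}.$$

*Remark 2.1.* The function $f_\rho$ is defined only $\rho_X$-almost everywhere. In statements about $\|\cdot\|_K$ it is identified, as usual, with the sum in $\mathcal H_K$ of its eigenfunction expansion (see Section 5.2). If $\rho_X$ has full support, this is its only representative in $\mathcal H_K$.

We keep the division in [YRC] into sample error and approximation error. The simplification lies in the first of these.

**Theorem 2.2 (Sample Error).** *Fix $t\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

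$$\kappa\max_{j\le t}\|f_j^{\mathbf z}-f_j\|_K\le4M\tau_t\sqrt{\frac{\log(2/\delta)}m}.$$

**Theorem 2.3 (Approximation Error).** *Let $f_\rho\in\Omega_{r,R}$ and $t\ge1$. Then*

$$\|f_t-f_\rho\|_\rho\le R\Big(\frac{r\kappa^2}{e\tau_t}\Big)^r .$$

*If $r>1/2$, then $f_\rho\in\mathcal H_K$ and*

$$\|f_t-f_\rho\|_K\le R\Big(\frac{(r-1/2)\kappa^2}{e\tau_t}\Big)^{r-1/2}.$$

Both are proved in Section 5.

*Proof of the Main Theorem.* By (3) and the inequality $\lceil a\rceil\le2a$ for $a\ge1$,

$$m^{\frac1{2r+2}}\le\tau_{t_1}\le\frac2{1-\theta}\,m^{\frac1{2r+2}},\qquad\tau_{t_2}\ge m^{\frac1{2r+4}}.$$

Theorem 2.2 with $t=t_1$ therefore gives, with probability at least $1-\delta$,

$$\kappa\max_{j\le t_1}\|f_j^{\mathbf z}-f_j\|_K\le\frac{8M}{1-\theta}\log^{1/2}\frac2\delta\cdot m^{-\frac r{2r+2}}.\tag{4}$$

For part 1, take $j=t_1$ in (4), apply (1), and add the first bound of Theorem 2.3. For part 2, take $j=t_2\le t_1$, use $\frac r{2r+2}\ge\frac{r-1/2}{2r+4}$, and add the second bound of Theorem 2.3. The resulting constants are

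$$\frac{8M}{1-\theta}\log^{1/2}\frac2\delta+R\Big(\frac{r\kappa^2}e\Big)^r\le C$$

and

$$\frac{8M}{\kappa(1-\theta)}\log^{1/2}\frac2\delta+R\Big(\frac{(r-1/2)\kappa^2}e\Big)^{r-1/2}\le D.\qquad\square$$

*Remark 2.4.* The two bounds give more than part 2 asks for. Let $r>1/2$ and stop at $t=\lceil m^{1/((2r+1)(1-\theta))}\rceil$. Then $m^{1/(2r+1)}\le\tau_t\le2m^{1/(2r+1)}/(1-\theta)$, so with probability at least $1-\delta$,

$$\|f_t^{\mathbf z}-f_\rho\|_K\le D\,m^{-\frac{r-1/2}{2r+1}}.$$

This better exponent is known [Bauer, Pereverzev, and Rosasco 2007; Rosasco and Villa 2015]. Here it takes no additional argument.

*Remark 2.5.* The sample error bound in [YRC] is stated for all times at once. Theorem 2.2 fixes a horizon in advance, which suffices because the stopping rules are deterministic. We do not address the faster $L^2$ rates of the later literature.

## 3. Connection to Earlier Proofs and to Tikhonov Regularization

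Write $T_{\mathbf x}f=\frac1m\sum_if(x_i)K_{x_i}$. The proof in [YRC] rests on the splitting

$$\|G_{\mathbf z}(f)-G_\rho(f)\|_K\le\|T_{\mathbf x}-L_K\|\,\|f\|_K+\Big\|\frac1m\sum_iy_iK_{x_i}-L_Kf_\rho\Big\|_K\tag{5}$$

at $f=f_k^{\mathbf z}$. The first term is controlled by concentration in the space of Hilbert–Schmidt operators. It carries the factor $\|f_k^{\mathbf z}\|_K$, whose bound grows like $\sqrt{\tau_k}$. The sample error bound in $\mathcal H_K$ is then of order $\tau_t^{3/2}/\sqrt m$, too large for part 1. A second estimate, based on identities for the iteration polynomials and on the isometry $L_K^{1/2}$, recovers the factor $\sqrt{\tau_t}$ in $L^2_{\rho_X}$. In Theorem 2.2 this factor is never lost, so both the operator estimate and the recovery step disappear.

The closest analysis of an iterative method is that of [Rosasco and Villa 2015], for incremental gradient descent. They evaluate the discrepancy at the population iterates and pass to $L^2_{\rho_X}$ by (1), and we do the same. They then use a splitting of type (5) and bound the norms of the population iterates through the source condition. This gives a sample error of order $t/\sqrt m$ when $r\ge1/2$, with a constant depending on $R$. For $r<1/2$ their bound on those norms grows like $t^{1/2-r}$. Using the risk instead covers all $r>0$ at once and keeps $R$ out of the sample error.

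The probabilistic step is modelled on the treatment of Tikhonov regularization in [Smale and Zhou 2007]. There a vector Bennett inequality is applied at the regularized population solution, the variance is bounded by the risk, and a deterministic norm bound covers the remaining range of parameters. To carry this over to gradient descent, we replace the minimizing property of that solution by monotonicity of the risk. We also treat the gradients along the whole path as one random vector, which avoids a union bound over time.

The ingredients appear elsewhere too. Nonexpansiveness of a gradient step is central to stability analysis [Hardt, Recht, and Singer 2016], where gradients have also been bounded through the risk along the path [Lei and Ying 2020; Nikolakakis et al. 2022]. Concentration at the population iterates is used together with operator comparisons in [Lin and Rosasco 2017], and for Lipschitz losses in [Amir, Livni, and Srebro 2022]. Theorem 2.3 is the classical estimate for Landweber iteration [Engl, Hanke, and Neubauer 1996], and its proof is essentially that of [YRC].

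## 4. Some Properties of Gradient Descent

The next lemma applies to both iterations. Its third part is known from [YRC, Proposition 4.5]. We derive it by expanding a square.

**Lemma 4.1.** *For every probability measure $\mu$ on $X\times[-M,M]$ and every $k\ge0$:*

*1) the map $f\mapsto f-\gamma_kG_\mu(f)$ is $1$-Lipschitz on $\mathcal H_K$;*

*2) $\mathcal E_\mu(f_k^\mu)\le M^2$;*

*3) $\kappa\|f_k^\mu\|_K\le M\sqrt{\tau_k}$.*

*Proof.* Define $S:\mathcal H_K\to L^2(\mu)$ by $(Sf)(x,y)=f(x)$. Then $\|S\|\le\kappa$ and $G_\mu(f)=S^*(Sf-y)$. Since $\gamma_k\|S\|^2\le1$, both $I-\gamma_kS^*S$ and $I-\gamma_kSS^*$ have norm at most $1$.

1) The map is affine, with linear part $I-\gamma_kS^*S$.

2) The residuals $v_k=Sf_k^\mu-y$ satisfy $v_{k+1}=(I-\gamma_kSS^*)v_k$. Hence $\mathcal E_\mu(f_k^\mu)=\|v_k\|_\mu^2\le\|v_0\|_\mu^2\le M^2$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$.

3) From $f_{k+1}^\mu=f_k^\mu-\gamma_kS^*v_k$ and $v_k-Sf_k^\mu=-y$ we get

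$$\|f_{k+1}^\mu\|_K^2-\|f_k^\mu\|_K^2\le\gamma_k\big(\|v_k\|_\mu^2-2\langle v_k,Sf_k^\mu\rangle_\mu\big)\le\gamma_k\|v_k-Sf_k^\mu\|_\mu^2\le\gamma_kM^2.$$

Summing over the steps gives the claim. $\square$

## 5. Proofs of the Two Error Bounds

### 5.1. The Sample Error

Our only probabilistic tool is Bernstein's inequality for random vectors. The following form is a consequence of [Pinelis 1994, Theorem 3.1] and is proved in Appendix A.

**Lemma 5.1 (Pinelis–Bernstein).** *Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. random vectors in a separable real Hilbert space. Suppose that $\|\xi\|\le B$ almost surely and $\mathbb E\|\xi\|^2\le\sigma^2$, where $B,\sigma>0$. For $\delta\in(0,1)$ put $u=\sqrt{\log(2/\delta)/m}$. With probability at least $1-\delta$,*

$$\Big\|\frac1m\sum_{i=1}^m\xi_i-\mathbb E\xi\Big\|\le2\sigma u+Bu^2 .$$

*Proof of Theorem 2.2.* Write $\tau=\tau_t$, $u=\sqrt{\log(2/\delta)/m}$ and $\Delta=\kappa\max_{j\le t}\|f_j^{\mathbf z}-f_j\|_K$. We must show that $\Delta\le4M\tau u$ with probability at least $1-\delta$. By Lemma 4.1-3, $\Delta\le2M\sqrt\tau$ almost surely, which is enough if $u\sqrt\tau>1$. So assume $u\sqrt\tau\le1$.

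Insert the point $f_k-\gamma_kG_{\mathbf z}(f_k)$ between $f_{k+1}^{\mathbf z}$ and $f_{k+1}$. Lemma 4.1-1 for the empirical measure gives

$$\|f_{k+1}^{\mathbf z}-f_{k+1}\|_K\le\|f_k^{\mathbf z}-f_k\|_K+\gamma_k\|G_{\mathbf z}(f_k)-G_\rho(f_k)\|_K.\tag{6}$$

The weights $p_k=\kappa^2\gamma_k/\tau$, $0\le k<t$, sum to one. Give $\mathcal H_K^t$ the Hilbert norm $\|h\|_*^2=\sum_{k<t}p_k\|h_k\|_K^2$, and define

$$\xi(x,y)=\big((f_k(x)-y)K_x\big)_{0\le k<t}\in\mathcal H_K^t.$$

Summing (6) and applying the Cauchy–Schwarz inequality, we obtain

$$\Delta\le\frac\tau\kappa\sum_{k<t}p_k\|G_{\mathbf z}(f_k)-G_\rho(f_k)\|_K\le\frac\tau\kappa\Big\|\frac1m\sum_{i=1}^m\xi(x_i,y_i)-\mathbb E\xi\Big\|_* .$$

The vectors $\xi(x_i,y_i)$ are i.i.d., because the $f_k$ are deterministic. By Lemma 4.1-2,

$$\mathbb E\|\xi\|_*^2\le\kappa^2\sum_{k<t}p_k\,\mathcal E_\rho(f_k)\le\kappa^2M^2.$$

By (1), Lemma 4.1-3 and $\tau\ge1$, we also have $\|\xi\|_*\le\kappa(M\sqrt\tau+M)\le2\kappa M\sqrt\tau$ almost surely. Lemma 5.1 now shows that, with probability at least $1-\delta$,

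$$\Delta\le2M\tau u\,(1+u\sqrt\tau)\le4M\tau u.\qquad\square$$

### 5.2. The Approximation Error

*Proof of Theorem 2.3.* Let $\lambda_j\in(0,\kappa^2]$ be the positive eigenvalues of $L_K$, with eigenfunctions $\phi_j=\lambda_j^{-1}L_K\phi_j\in\mathcal H_K$ orthonormal in $L^2_{\rho_X}$. The reproducing property gives $\lambda_j\langle\phi_j,\phi_i\rangle_K=\langle\phi_j,\phi_i\rangle_\rho$. Hence the functions $\sqrt{\lambda_j}\,\phi_j$ are orthonormal in $\mathcal H_K$.

By assumption $f_\rho=\sum_j\lambda_j^ra_j\phi_j$ in $L^2_{\rho_X}$, with $\sum_ja_j^2\le R^2$. If $r>1/2$, the series also converges in $\mathcal H_K$. Since $G_\rho(f)=L_K(f-f_\rho)$, induction on (2) gives the identity in $\mathcal H_K$

$$f_t=\sum_j\big(1-q_t(\lambda_j)\big)\lambda_j^ra_j\phi_j,\qquad q_t(\lambda)=\prod_{k<t}(1-\gamma_k\lambda).$$

Therefore

$$\|f_t-f_\rho\|_\rho\le R\sup_{0<\lambda\le\kappa^2}\lambda^rq_t(\lambda),$$

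and for $r>1/2$ the same bound holds for $\|f_t-f_\rho\|_K$ with $\lambda^{r-1/2}$ in place of $\lambda^r$. Finally, for $a>0$ and $0<\lambda\le\kappa^2$,

$$0\le\lambda^aq_t(\lambda)\le\lambda^ae^{-\lambda\tau_t/\kappa^2}\le\Big(\frac{a\kappa^2}{e\tau_t}\Big)^a,$$

because $\lambda^ae^{-\lambda\tau_t/\kappa^2}$ is largest at $\lambda=a\kappa^2/\tau_t$. Take $a=r$ and $a=r-1/2$. $\square$

## Appendix A: Bernstein's Inequality in Hilbert Space

For completeness we specialize the argument of [Pinelis 1994] to our case.

*Proof of Lemma 5.1.* For vectors $v,w$, let $q(s)=\|v+sw\|^2$ and

$$\varphi(s)=\cosh\|v+sw\|=\sum_{k\ge0}\frac{q(s)^k}{(2k)!}.$$

Since $(q')^2\le4q\|w\|^2$ and $q''=2\|w\|^2$, we have $(q^k)''\le2k(2k-1)q^{k-1}\|w\|^2$ for $k\ge1$. Thus, for $s\ge0$,

$$\varphi''(s)\le\|w\|^2\varphi(s)\le\|w\|^2e^{s\|w\|}\cosh\|v\|.$$

The derivative $\varphi'(0)$ is a continuous linear function of $w$. So if $w$ is a bounded random vector of mean zero, the formula $\varphi(1)=\varphi(0)+\varphi'(0)+\int_0^1(1-s)\varphi''(s)\,ds$ yields

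$$\mathbb E\cosh\|v+w\|\le\Big(1+\mathbb E\big[e^{\|w\|}-1-\|w\|\big]\Big)\cosh\|v\|.\tag{A-1}$$

Put $\lambda=u/(\sigma+Bu)$ and $w_i=\lambda(\xi_i-\mathbb E\xi)$. Then $\|w_i\|\le2\lambda B<2$ and $\mathbb E\|w_i\|^2\le\lambda^2\sigma^2$. Comparison of power series gives $e^s-1-s\le s^2/(1-s/2)$ for $0\le s<2$, whence

$$\mathbb E\big[e^{\|w_i\|}-1-\|w_i\|\big]\le\frac{\lambda^2\sigma^2}{1-\lambda B}=\lambda\sigma u.$$

Applying (A-1) to each $w_i$ in turn, conditionally on the preceding ones, we get $\mathbb E\cosh\|\sum_iw_i\|\le e^{m\lambda\sigma u}$. Markov's inequality and $\cosh s\ge e^s/2$ then give

$$\mathrm{Prob}\Big\{\Big\|\frac1m\sum_{i=1}^m\xi_i-\mathbb E\xi\Big\|>2\sigma u+Bu^2\Big\}\le2e^{-m\lambda(\sigma u+Bu^2)}=2e^{-mu^2}=\delta.\qquad\square$$
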